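\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{thmD}{Theorem D}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{On the number of voters needed for the reversal bias\\ of positional social choice correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubboloni and Gori determined when the Minimax correspondence can select the same unique winner at a profile and at its reversal. They asked for which numbers of voters this happens to a positional correspondence. For an asymmetric voting vector, we show that those numbers are the even integers from some $h_0\ge2$ on and the odd integers from some $h_1\ge3$ on. As the number of alternatives varies, the pairs that occur are exactly those with $h_0\le 2h_1$. For three types of reversal bias, we find all the numbers of voters and alternatives at which every asymmetric vector is biased. We also give a formula which estimates $\min\{h_0,h_1\}$ within a factor of two. That factor is optimal in the following sense: for integer vectors of arbitrary length written in binary, every smaller factor is NP-hard to achieve. In the same setting, recognizing the bias is NP-complete for each fixed number of voters greater than two.
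\end{abstract}

\noindent\textbf{Keywords:} reversal bias; positional methods; hardness of approximation.

\vspace{2mm}
\noindent\textbf{JEL classification:} D71.

\vspace{2mm}
\noindent\textbf{MSC classification:} 91B12, 68Q17.

\section{Introduction}

Suppose that each of the $h$ members of a committee ranks $n$ alternatives, that an alternative earns $w_k$ points whenever it is ranked $k$-th, and that the alternatives with the largest total are selected. This procedure is the positional social choice correspondence ({\sc scc}) with voting vector $w=(w_1,\dots,w_n)$. It suffers the reversal bias if some alternative can be the only winner both before and after all the rankings are turned upside down.

Whether that can happen depends on $h$. Take the plurality vector $(1,0,0)$. With four individuals, whose rankings are the columns of
\[
\left[\begin{array}{cccc}
1&1&2&3\\
2&3&3&2\\
3&2&1&1
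\end{array}\right],
\]
alternative $1$ is the only winner in both directions. With five individuals the bias disappears, since the winner would need three first places and three last places. From six individuals on, it is present again.

Bubboloni and Gori (2016) introduced three types of reversal bias for {\sc scc}s, the one just described being type 1. For each type they listed the pairs $(h,n)$ at which the Minimax {\sc scc} is immune, and they showed that the Borda {\sc scc} is always immune. Their argument for Borda applies to every {\it symmetric} voting vector, that is, whenever $w_k+w_{n+1-k}$ does not depend on $k$. For asymmetric vectors, they deduced from Saari and Barney (2003) that the bias occurs if $h$ is large enough, and they posed the problem of finding the values of $h$ at which it occurs. We study that problem, and we show how far an explicit answer like theirs can go.

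Our first result identifies the pairs $(h,n)$ at which the immunity of Borda extends to no asymmetric vector.\footnote{Theorems A, B, C and D are stated formally as Theorems \ref{universal}, \ref{pairs}, \ref{factor} and \ref{fixed}.}

\begin{thmA}
Let $n\ge3$. Every asymmetric positional {\sc scc} suffers the reversal bias if and only if one of the following holds:
\begin{itemize}
\item[(a)] $n$ is even, $h$ is even and $h\ge n$;
\item[(b)] $n$ is odd, $h$ is even and $h\ge 2n-2$;
\item[(c)] $n$ is odd, $h$ is odd and $h\ge 3n-2$.
\end{itemize}
The same is true for type 2. For type 3, the condition is that $h$ is even, or that $n$ is odd and $h\ge n+2$.
\end{thmA}

Thus, when $n\ge 4$ is even, no bound depending on $n$ alone can replace the words ``large enough''. In that case the first odd $h$ with a bias is governed by Diophantine properties of the scores (Proposition \ref{dioph}). The next theorem lists all the answers that the problem can have.

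\begin{thmB}
A set of integers is the set of committee sizes at which some asymmetric positional {\sc scc}, on some number of alternatives, suffers the reversal bias if and only if it has the form
\[
\{h_0,h_0+2,h_0+4,\dots\}\cup\{h_1,h_1+2,h_1+4,\dots\},
\]
where $h_0\ge2$ is even, $h_1\ge3$ is odd and $h_0\le 2h_1$.
\end{thmB}

We compute that set for plurality, anti-plurality and all the other approval vectors (Proposition \ref{approval}). For an arbitrary asymmetric $w$, let $q$ be the number of ranks $k$ at which $w_k+w_{n+1-k}$ is below its maximum, and put $t=\lceil (n-1)/q\rceil$. In the statements about complexity, $w$ is an integer vector written in binary and its length is not fixed.

\begin{thmC}
The least committee size at which an asymmetric positional {\sc scc} suffers the reversal bias lies between $t$ and $2t$. It is NP-hard to distinguish the vectors for which it equals $t$ from those for which it equals $2t$. The least odd size is NP-hard to approximate within any constant factor.
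\end{thmC}

\begin{thmD}
For every fixed $h\ge3$, deciding whether a given positional {\sc scc} suffers the reversal bias with $h$ individuals is NP-complete. For $h=2$ it can be decided in polynomial time.
\end{thmD}

Hence, unless $\mathrm{P}=\mathrm{NP}$, the arithmetical conditions found for Minimax have no efficiently checkable counterpart covering all positional {\sc scc}s, even for three individuals. Moreover, no efficiently computable estimate has a better worst-case factor than the elementary one given by $t$.

The lower bounds come from a single construction. We perturb a symmetric vector so slightly that a common winner at a profile and at its reversal forces a complete tie for the unperturbed vector. The bias then becomes a question about partitions into zero-sum multisets, in which we are free to prescribe the linear relations among the scores (Section \ref{tokens}).

The closest earlier work is that of Saari and Barney (2003), from which we take the role of the sums $w_k+w_{n+1-k}$ and the use of pairs of opposite rankings. There the number of individuals is not prescribed. Llamazares and Pe\~na (2015) give a proof of the characterization of the reversal symmetric positional methods. Belayadi and Mbih (2021) study how often reversal symmetry fails with three alternatives. Brandt, Matth\"aus and Saile (2022) find by computer minimal instances of several paradoxes for a list of common rules. We know of no earlier sharp bounds or hardness results for the number of individuals needed for the reversal bias of general voting vectors. Our reductions start from the Label Cover theorem, which we quote in Section \ref{labelcover}, and they use the linear encoding of that problem due to Arora, Babai, Stern and Sweedyk (1997).

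Two questions are not settled here. We do not determine which of the sets in Theorem B occur for a prescribed $n$. Our reductions use exponentially large scores, so they say nothing about scores written in unary.

\section{Preliminary definitions}

Let $n\ge2$ and $h\ge1$ be integers, and let $N=\{1,\dots,n\}$ be the set of alternatives. A {\it profile} $p$ of $h$ individuals is a list of $h$ linear orders on $N$. Its {\it reversal} $p^r$ is obtained by reversing each order, so that rank $k$ becomes rank $k^*=n+1-k$. The {\it hand} of $x\in N$ at $p$ is the multiset $R_p(x)$ of the $h$ ranks that $x$ receives. Sums over a multiset are taken with multiplicities. The following standard fact lets us describe a profile through its hands.

\begin{lemma}\label{konig}
Let $(R_x)_{x\in N}$ be multisets of ranks, each of size $h$, in which every rank occurs $h$ times altogether. Then there is a profile $p$ with $R_p(x)=R_x$ for all $x\in N$.
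\end{lemma}

\begin{proof}
Join $x$ to $k$ by one edge for each occurrence of $k$ in $R_x$. This bipartite multigraph is $h$-regular, so by K\"onig's edge colouring theorem it splits into $h$ perfect matchings. Each of them is a linear order.
\end{proof}

A {\it voting vector} is a vector $w\in\mathbb{R}^n$ with $w_1\ge\dots\ge w_n$ and $w_1>w_n$. It defines the scores and the positional {\sc scc}
\[
s_p(x)=\sum_{k\in R_p(x)}w_k,\qquad C_w(p)=\underset{x\in N}{\mathrm{argmax}}\ s_p(x).
\]
Following Bubboloni and Gori (2016), $C_w$ suffers the {\it reversal bias of type $j$} with $h$ individuals if some profile $p$ of $h$ individuals satisfies $C_w(p)\cap C_w(p^r)\ne\varnothing$ together with
\[
\begin{array}{ll}
|C_w(p)|=|C_w(p^r)|=1&\text{if }j=1,\\
|C_w(p)|=1&\text{if }j=2,\\
C_w(p)\ne N&\text{if }j=3.
\end{array}
\]
Each type implies the next one. We write $\B(w)$ for the set of those $h$ at which $C_w$ suffers the bias of type 1. With one individual a unique winner must be ranked first, so $1\notin\B(w)$.

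Let $\mu=\max_k(w_k+w_{k^*})$. The {\it deficit} of rank $k$ is $d_k=\mu-w_k-w_{k^*}$, and $k$ is {\it deficient} if $d_k>0$. Thus $w$ is asymmetric exactly when some rank is deficient, which requires $n\ge3$. For such a vector we set
\[
q(w)=|\{k:d_k>0\}|,\qquad t(w)=\left\lceil\frac{n-1}{q(w)}\right\rceil .
\]

\section{The positional {\sc scc}s}

For a profile $p$ of $h$ individuals, define
\[
D_p(x)=\sum_{k\in R_p(x)}d_k,\qquad A_p(x)=s_p(x)-s_{p^r}(x).
\]
Then $2s_p=h\mu-D_p+A_p$ and $2s_{p^r}=h\mu-D_p-A_p$. Therefore $C_w(p)=C_w(p^r)=\{x\}$ if and only if
\begin{equation}\label{criterion}
D_p(y)-D_p(x)>|A_p(y)-A_p(x)|\quad\text{for all }y\ne x.
\end{equation}
Appending an order together with its reverse does not change $A_p$.

\begin{proposition}\label{basic}
Let $w$ be asymmetric. Then $2t(w)\in\B(w)$. If $h\in\B(w)$, then $h\ge t(w)$, $h+2\in\B(w)$ and $h+n\in\B(w)$.
\end{proposition}

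\begin{proof}
Fix $x\in N$ and split $N\setminus\{x\}$ into $t(w)$ groups of size at most $q(w)$. For each group take an order which puts the group at deficient ranks and $x$ at a rank of deficit zero. The profile $p$ formed by these orders and their reverses has $A_p=0$ and $D_p(x)=0<D_p(y)$ for all $y\ne x$. Hence $2t(w)\in\B(w)$.

Now let a profile $p$ of $h$ individuals satisfy \eqref{criterion}. Every $y\ne x$ has a deficient rank in its hand, so $hq(w)\ge n-1$ and $h\ge t(w)$. Append an order in which $x$ has a rank of deficit zero, together with its reverse. The left side of \eqref{criterion} does not decrease and the right side is unchanged, so $h+2\in\B(w)$. Finally, appending the $n$ cyclic shifts of an order adds the same amount to all scores, both at $p$ and at $p^r$.
\end{proof}

If $n$ is odd, it follows that $\B(w)$ contains integers of both parities. If $n$ is even, put $a=(w_k-w_{k^*})_{k=1}^{n/2}$ and $\delta=\max_kd_k$, and define
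\[
\lambda(w)=\min\left\{\max\left\{\|z\|_1,\frac{|\langle a,z\rangle|}{\delta}\right\}:\ z\in\Z^{n/2},\ \|z\|_1\text{ odd}\right\}.
\]

\begin{proposition}\label{dioph}
Let $n$ be even and $w$ be asymmetric. Then $\B(w)$ contains an odd integer, and the least one lies between $\lambda(w)$ and $3n\lambda(w)$.
\end{proposition}

\begin{proof}
Write $\lambda=\lambda(w)$ and note that $\lambda\ge1$. Associate with a multiset of ranks the vector $z\in\Z^{n/2}$ in which $z_k$ is the multiplicity of $k$ minus that of $k^*$. For the hand of $y$, we have $A_p(y)=\langle a,z\rangle$.

Assume that \eqref{criterion} holds with $h$ odd. Then $|A_p(y)-A_p(x)|\le h\delta$ for all $y$. Since $\sum_yA_p(y)=0$, we get $|A_p(x)|\le h\delta$. The vector $z$ associated with $R_p(x)$ has $\|z\|_1$ odd and at most $h$. Thus $\lambda\le h$.

Conversely, let $z$ attain $\lambda$, put $\ell=\|z\|_1$, and let $R$ be the multiset of $\ell$ ranks with associated vector $z$. Give $R$ to half of the alternatives and its mirror image $\{k^*:k\in R\}$ to the other half. The ranks $k$ and $k^*$ are then used equally often, and at most $n\ell/2$ times each. Let $h'$ be the least odd integer with $h'\ge n\ell/2$. Out of $h'$ copies of each rank, the unused ones form $n(h'-\ell)/2$ pairs $\{k,k^*\}$. Give $(h'-\ell)/2$ pairs to each alternative, reserving those of smallest deficit for a fixed $x$. Lemma \ref{konig} yields a profile $p$ such that
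\[
D_p(y)\ge D_p(x),\qquad |A_p(y)-A_p(x)|\le2\delta\lambda\qquad\text{for all }y.
\]
Choose $k$ with $d_k=\delta$. As $k\ne k^*$, there are $n/2$ orders in which $x$ always has a rank of deficit zero and each other alternative has rank $k$ or $k^*$ at least once. Appending them and their reverses leaves $A_p$ and $D_p(x)$ unchanged and adds at least $2\delta$ to every other $D_p(y)$. After $\lfloor\lambda\rfloor+1$ such steps, \eqref{criterion} holds. The number of individuals is odd and at most $n\lambda/2+1+n(\lambda+1)\le3n\lambda$.
\end{proof}

For an asymmetric $w$ we may now denote by $h_0(w)$ and $h_1(w)$ the least even and the least odd element of $\B(w)$. Proposition \ref{basic} gives the following description.

\begin{corollary}\label{two}
If $w$ is asymmetric, then $\B(w)$ consists of the even integers $h\ge h_0(w)$ and the odd integers $h\ge h_1(w)$.
\end{corollary}

To illustrate Proposition \ref{dioph}, let $w=(\alpha+\varepsilon,1,-1,-\alpha)$ with $\alpha\ge1$ and $0<\varepsilon\le1$. Here $\langle a,z\rangle/\delta=z_1+2(\alpha z_1+z_2)/\varepsilon$. Hence, up to absolute constant factors, $h_1(w)$ is the minimum of $\max\{\|z\|_1,|\alpha z_1+z_2|/\varepsilon\}$ over the integer vectors with $z_1+z_2$ odd. As $\varepsilon\to0$, this gives
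\[
h_1(w)=\begin{cases}
\Theta(1)&\text{if }\alpha=2,\\
\Theta(\varepsilon^{-1/2})&\text{if }\alpha=\sqrt2,\\
\Theta(\varepsilon^{-1})&\text{if }\alpha=3.
\end{cases}
\]
In the first case take $z=(1,-2)$. In the second, $|\sqrt2z_1+z_2|\ge1/(\sqrt2\|z\|_1)$ because $|z_2^2-2z_1^2|\ge1$. That bound is attained up to a constant by the solutions of $z_2^2-2z_1^2=1$ with $z_1z_2\le0$, which have odd sum and grow geometrically. In the third case, which is a perturbation of Borda, $3z_1+z_2$ is always odd.

We are ready to state the main results, which are proved in Section \ref{proofs}. Among the pairs $(h,n)$ with $h\ge1$ and $n\ge3$, let $U_1=U_2$ be the set of those satisfying (a), (b) or (c) of Theorem A. Let $U_3$ be the set of those with $h$ even, or with $n$ odd and $h\ge n+2$.

\begin{theorem}\label{universal}
Let $n\ge3$ and $j\in\{1,2,3\}$. Then $C_w$ suffers the reversal bias of type $j$ with $h$ individuals for every asymmetric voting vector $w\in\mathbb{R}^n$ if and only if $(h,n)\in U_j$.
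\end{theorem}

\begin{theorem}\label{pairs}
Let $h_0\ge2$ be even and $h_1\ge3$ be odd. There is an asymmetric voting vector $w$, of some length, with $h_0(w)=h_0$ and $h_1(w)=h_1$ if and only if $h_0\le2h_1$.
\end{theorem}

In the next two theorems, the input of each computational problem is an asymmetric integer voting vector of arbitrary length, written in binary.

\begin{theorem}\label{factor}
Every asymmetric $w$ satisfies $t(w)\le\min\B(w)\le2t(w)$. Moreover:
\begin{itemize}
\item[(i)] it is NP-hard to distinguish $\min\B(w)=t(w)$ from $\min\B(w)=2t(w)$;
\item[(ii)] it is NP-hard to approximate $h_1(w)$ within any constant factor.
\end{itemize}
\end{theorem}

\begin{theorem}\label{fixed}
For every fixed $h\ge3$, deciding whether $h\in\B(w)$ is NP-complete. Whether $2\in\B(w)$ can be decided in polynomial time.
\end{theorem}

\section{The plurality, anti-plurality and approval {\sc scc}s}

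For $1\le k\le n-1$, the {\it $k$-approval} vector consists of $k$ ones followed by $n-k$ zeros. Plurality is the case $k=1$ and anti-plurality is the case $k=n-1$. The vector is symmetric exactly when $k=n/2$.

\begin{proposition}\label{approval}
Let $w$ be the $k$-approval vector.
\begin{itemize}
\item[(i)] If $k<n/2$, then $h\in\B(w)$ if and only if $h$ is even and $h(n-2k)\ge2n-2$, or $h$ is odd and $h(n-2k)\ge3n-2$.
\item[(ii)] If $k>n/2$, then $h\in\B(w)$ if and only if $h(n-k)\ge n-1$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $l=\min\{k,n-k\}$. Call the first $l$ ranks high, the last $l$ ranks low and the others central.

$(i)$ The scores at $p$ and at $p^r$ count the high and the low ranks in a hand, respectively. Let $g=\lfloor h/2\rfloor$. One of the two scores of any alternative is at most $g$. So a common unique winner requires
\[
hk\le g+(n-1)(g-1),
\]
which is the stated condition. If it holds, take $h$ copies of each rank and give $x$ exactly $g$ high and $g$ low ones. Distribute the remaining high and low copies so that every other alternative gets at most $g-1$ of each kind. Complete the hands with the central copies and apply Lemma \ref{konig}.

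$(ii)$ The winners at $p$ and at $p^r$ have the fewest low and the fewest high ranks, respectively. Each loser at $p$ has a low rank, so $hl\ge n-1$ is necessary. If it holds, deal the $hl$ high copies and then the $hl$ low copies, in one cyclic sequence, to the alternatives other than $x$. Each gets at least one of each kind, and at most $\lceil 2hl/(n-1)\rceil\le h$ in total. Complete the hands with the central copies and apply Lemma \ref{konig}.
\end{proof}

In particular, for $n$ odd, the $\frac{n-1}{2}$-approval vector attains both bounds (b) and (c) of Theorem A for the bias of type 1.

\section{Proofs of Theorems \ref{universal}--\ref{fixed}}\label{proofs}

\subsection{Token systems}\label{tokens}

A {\it token system} consists of $m$ pairs of {\it opposite} tokens, with values $\pm b_1,\dots,\pm b_m\in\Z^r$, and possibly one {\it null} token, which has value $0$ and is its own opposite. The number of tokens is denoted by $n$. Some tokens, but not all, are {\it marked}. We require that two tokens which are opposite, or which have the same value, are both marked or both unmarked.

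An {\it $h$-deal} is a partition of $h$ copies of every token into $n$ multisets, again called hands, each of size $h$ and with values summing to zero. A deal is {\it decisive} if exactly one hand has the least number of marked tokens. The {\it net vector} of a hand is the vector $z\in\Z^m$ in which $z_j$ is the multiplicity of the token $+b_j$ minus that of its opposite. For a hand in an $h$-deal we have $\sum_jz_jb_j=0$ and $\|z\|_1\le h$. If the hand has no null token, then $\sum_jz_j\equiv h\pmod2$.

\begin{lemma}\label{encode}
Given a token system and an integer $K\ge1$, one can compute in polynomial time an asymmetric voting vector $w\in\Z^n$ and an identification of the ranks with the tokens such that:
\begin{itemize}
\item[(i)] the deficient ranks are the marked tokens;
\item[(ii)] a profile $p$ of $h\le K$ individuals satisfies $C_w(p)\cap C_w(p^r)\ne\varnothing$ if and only if its hands form an $h$-deal. In that case, both $C_w(p)$ and $C_w(p^r)$ consist of the alternatives with the fewest marked tokens.
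\end{itemize}
In particular, for $h\le K$, the biases of type 1 and type 2 are both equivalent to the existence of a decisive $h$-deal.
\end{lemma}

\begin{proof}
The values are not all zero, since marked and unmarked tokens have different values. Let $\beta\ge1$ be the largest absolute value of their coordinates. Put $L=2K\beta+1$, and define $\varphi(b)=\sum_{i=1}^rb(i)L^{i-1}$ for $b\in\Z^r$. If $b$ is a sum of at most $2K$ token values, its coordinates have absolute value less than $L$. Considering the first nonzero coordinate modulo $L$ shows that $\varphi(b)=0$ only if $b=0$. In particular, $\varphi$ separates distinct token values.

From each opposite pair choose a token on whose value $\varphi$ is nonnegative, and list the chosen tokens by nonincreasing $\varphi$. Continue with the null token, if there is one, and then with the opposites in reverse order. Identify rank $k$ with the $k$-th token, and let $\varphi_k$ be the image of its value. Then $\varphi_1\ge\dots\ge\varphi_n$, $\varphi_1>0$ and $\varphi_{k^*}=-\varphi_k$. Define
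\[
w_k=\begin{cases}(K+1)\varphi_k-1&\text{if $k$ is marked},\\ (K+1)\varphi_k&\text{otherwise}.\end{cases}
\]
If $\varphi_k>\varphi_{k+1}$, then $w_k>w_{k+1}$. If $\varphi_k=\varphi_{k+1}$, the two tokens have the same value and marking, so $w_k=w_{k+1}$. Thus $w$ is a voting vector. The sum $w_k+w_{k^*}$ is $-2$ at marked ranks and $0$ elsewhere, which proves $(i)$.

Let $\Phi(y)=\sum_{k\in R_p(y)}\varphi_k$, and let $\kappa(y)$ be the number of marked tokens in $R_p(y)$. Then $0\le\kappa\le K$ and
\[
s_p=(K+1)\Phi-\kappa,\qquad s_{p^r}=-(K+1)\Phi-\kappa.
\]
A winner at $p$ therefore maximizes $\Phi$, while a winner at $p^r$ minimizes it.\footnote{This step adapts the argument that Bubboloni and Gori (2016) use for Borda.} If there is a common winner, $\Phi$ is constant, and it is zero because $\sum_y\Phi(y)=0$. By the first paragraph, the hands form a deal. Conversely, for a deal we have $s_p=s_{p^r}=-\kappa$. This proves $(ii)$, and the last assertion follows from Lemma \ref{konig}.
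\end{proof}

\subsection{Proof of Theorem \ref{universal}}

Let $w$ be asymmetric. If $n$ is even, the deficient ranks come in pairs, so $q(w)\ge2$ and $2t(w)\le n$. If $n$ is odd, then $2t(w)\le2n-2$, and $2t(w)+n$ is an odd integer not exceeding $3n-2$. By Proposition \ref{basic}, the biases of type 1 and type 2 occur whenever $(h,n)\in U_1$.

For type 3 and $h$ even, take $h/2$ copies of an order and $h/2$ copies of its reverse. The winners at this profile and at its reversal are the alternatives at ranks of deficit zero, which form a proper subset of $N$. If $n$ and $h$ are odd and $h\ge n+2$, do the same with $h-n$ individuals and append the $n$ cyclic shifts of an order.

For the converse, apply Lemma \ref{encode} with $K=h$, taking $m=\lfloor n/2\rfloor$ and $b_1,\dots,b_m$ the unit vectors of $\Z^m$. Every hand in a deal then has net vector zero.

If $n$ is even, use no null token and mark only $\pm b_1$. For $h$ odd there is no $h$-deal, so $C_w$ is immune to all three types. For $h$ even, each hand has an even number of marked tokens, and there are $2h$ of them in total. A decisive deal requires $2h\ge2(n-1)$, and hence $h\ge n$ by parity.

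If $n$ is odd, add the null token and mark it alone. In a deal, the $n$ hands contain $h$ null tokens in total, and the number in each hand has the parity of $h$. A decisive deal therefore requires $h\ge2(n-1)$ if $h$ is even, and $h\ge1+3(n-1)$ if $h$ is odd. For the bias of type 3 those $n$ numbers must not be all equal. If $h$ is odd, this requires $h\ge n+2$.

Thus, whenever $(h,n)\notin U_j$, some asymmetric vector is immune to type $j$.\qed

\subsection{Proof of Theorem \ref{pairs}}

Proposition \ref{basic} gives $h_0(w)\le2t(w)\le2h_1(w)$.

Conversely, put $t=h_0/2$ and $l=h_1$, and assume $t\le l$. Let $b_{ij}$, for $1\le i\le t$ and $1\le j\le l-1$, be the unit vectors of $\Z^{t(l-1)}$, and let $b_{il}=-\sum_{j<l}b_{ij}$. We call $\{b_{i1},\dots,b_{il}\}$ the $i$-th block. A relation $\sum z_{ij}b_{ij}=0$ holds if and only if, for every $i$, the coefficients $z_{i1},\dots,z_{il}$ have a common value $z_i$.

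Take the tokens $\pm b_{ij}$ and an unmarked null token, so that $n=2tl+1$. Their values are distinct because $l\ge3$. Mark exactly $l$ opposite pairs, at least one from each block, which is possible since $t\le l\le tl$. Let $w$ be given by Lemma \ref{encode} with $K=2l$. Then $q(w)=2l$ and $t(w)=t$, so $2t\in\B(w)$.

Use each block as a hand $l$ times and its opposite $l$ times, and put the $l$ null tokens in the last hand. Only the last hand has no marked token, so $l\in\B(w)$.

Consider an $h$-deal with $h<l$ odd. A hand without null tokens would have some $z_i\ne0$, and hence size at least $l$. So each of the $n$ hands contains a null token, which is impossible since $h<n$. Thus $h_1(w)=l$.

Finally, consider a decisive $h$-deal with $h\le2t-2$ even. In a hand without null tokens, $l\sum_iz_i$ is even, and so is $\sum_iz_i$. Either all the $z_i$ vanish, and the hand has an even number of marked tokens, or $\sum_i|z_i|\ge2$, and it has at least two of them. Hence every hand with exactly one marked token contains a null token, and there are at most $h$ such hands. At least $n-1$ hands have a marked token. Counting the marked tokens gives $2lh\ge2(n-1)-h$, that is, $(2l+1)h\ge4tl$. However,
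\[
(2l+1)h\le(2l+1)(2t-2)=4tl+2t-4l-2<4tl.
\]
This contradiction shows that $h_0(w)=2t$.\qed

\medskip
Theorem B follows from Theorem \ref{pairs}, Corollary \ref{two} and the fact that $1\notin\B(w)$.

\subsection{Label Cover}\label{labelcover}

An instance of {\it Label Cover} over a finite alphabet $\Sigma$, with $|\Sigma|\ge2$, consists of a bipartite graph $(V,E)$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. The graph is nonempty, has no isolated vertices and may have parallel edges. All edges are directed from the first side to the second. A labelling $\sigma:V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The {\it value} of the instance is the largest fraction of edges satisfied by a labelling. We use the following standard consequence of the PCP theorem (Arora et al.\ (1998)) and of the parallel repetition theorem (Raz (1998)).

\begin{theorem}\label{raz}
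For every $\eta>0$ there is an alphabet $\Sigma$ such that it is NP-hard to distinguish the Label Cover instances over $\Sigma$ of value $1$ from those of value at most $\eta$.
\end{theorem}

Given $\gamma\in\Q$, we say that a family $f=(f_v)_{v\in V}$ of vectors in $\Q^\Sigma$ is {\it $\gamma$-consistent} if
\[
\sum_{\sigma\in\Sigma}f_v(\sigma)=\gamma\quad(v\in V),\qquad
\sum_{\sigma\in\pi_e^{-1}(\tau)}f_u(\sigma)=f_v(\tau)\quad(e=(u,v)\in E,\ \tau\in\Sigma).
\]
The indicator vectors of a labelling which satisfies all edges form a $1$-consistent family.

\begin{lemma}\label{decode}
Let $f$ be $\gamma$-consistent with $\gamma\ne0$. If $|\supp f_u|\,|\supp f_v|\le\rho$ for at least half of the edges $(u,v)$, then the instance has value at least $1/(2\rho)$.
\end{lemma}

\begin{proof}
All supports are nonempty. Label each vertex $v$ independently and uniformly from $\supp f_v$. For $e=(u,v)$, each $\tau\in\supp f_v$ has a preimage under $\pi_e$ in $\supp f_u$. So each edge in the hypothesis is satisfied with probability at least $1/\rho$.
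\end{proof}

\subsection{Proof of Theorem \ref{factor}}

The two inequalities are contained in Proposition \ref{basic}. For the hardness statements we need linear relations which either use every vector exactly once or are much longer than the number of vectors.

\begin{lemma}\label{gap}
Fix an integer $c\ge2$. Given $b_1,\dots,b_m\in\Z^r$, let $\Lambda=\{z\in\Z^m:\sum_jz_jb_j=0\}$. It is NP-hard to distinguish the following cases:
\begin{itemize}
\item[(Y)] $\Lambda$ contains a vector in $\{-1,1\}^m$;
\item[(N)] every $z\in\Lambda$ with $z_1\ne0$ satisfies $\|z\|_1\ge cm$.
\end{itemize}
This holds even if $m\ge5$ is odd, $b_1\notin\{0,\pm b_2,\dots,\pm b_m\}$, and $\sum_jz_j=z_1$ for all $z\in\Lambda$.
\end{lemma}

\begin{proof}
Put $\rho=(192c^2)^2$ and use Theorem \ref{raz} with $\eta<1/(2\rho)$. Let $m=1+2|E|\,2^{|\Sigma|}$. With every $\gamma\in\Q$ and every $\gamma$-consistent $f$, associate a vector $z\in\Q^m$ as follows. Its first coordinate is $\gamma$. For each edge $(u,v)$ and each $\xi\in\{-1,1\}^\Sigma$, it has two further coordinates, $\langle\xi,f_u\rangle$ and $\langle\xi,f_v\rangle$.

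These vectors form a linear subspace $W$ of $\Q^m$. As $\Sigma$ is fixed, Gaussian elimination gives in polynomial time an integer matrix with kernel $W$. Let $b_1,\dots,b_m$ be its columns, so that $\Lambda=W\cap\Z^m$. The coordinates for $\xi$ and $-\xi$ cancel, so $\sum_jz_j=z_1$ on $W$. The coordinates for $\xi=\pm(1,\dots,1)$ equal $\pm\gamma$, so a vector in $W$ with $z_1\ne0$ has at least five nonzero coordinates. Therefore $b_1\notin\{0,\pm b_2,\dots,\pm b_m\}$.

If the instance has value $1$, the indicator vectors of an optimal labelling give (Y). It remains to show that, if (N) fails, then the value exceeds $\eta$. Let $z\in\Lambda$ have $z_1\ne0$ and $\|z\|_1<cm$, and let $f$ be a $z_1$-consistent family from which it arises.

Fix $v\in V$. All the numbers $\langle\xi,f_v\rangle$ are integers. Changing one sign of $\xi$ shows that $2f_v\in\Z^\Sigma$, so $|\supp f_v|\le4\|f_v\|_2^2$. Let $X=\langle\xi,f_v\rangle$ with $\xi$ uniformly distributed, and put $\psi_v=\mathbb{E}|X|$. We have $\mathbb{E}X^2=\|f_v\|_2^2$ and $\mathbb{E}X^4\le3\|f_v\|_2^4$. As in the classical proof of Khintchine's inequality, H\"older's inequality $(\mathbb{E}X^2)^3\le(\mathbb{E}|X|)^2\,\mathbb{E}X^4$ gives $\|f_v\|_2^2\le3\psi_v^2$. Hence
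\[
|\supp f_v|\le12\psi_v^2.
\]
On the other hand,
\[
2^{|\Sigma|}\sum_{(u,v)\in E}(\psi_u+\psi_v)\le\|z\|_1<cm\le4c|E|\,2^{|\Sigma|}.
\]
So at least half of the edges have $\psi_u+\psi_v\le8c$. For those edges $\psi_u\psi_v\le16c^2$, and thus $|\supp f_u|\,|\supp f_v|\le\rho$. Lemma \ref{decode} completes the proof.
\end{proof}

We now prove the two statements of the theorem.

$(i)$ Use Lemma \ref{gap} with $c=2$. Take the tokens $\pm b_1,\dots,\pm b_m$ and a null token, and mark only $\pm b_1$. Lemma \ref{encode} with $K=2m$ gives a vector $w$ with $n=2m+1$, $q(w)=2$ and $t(w)=m$.

In case (Y), let $z\in\Lambda\cap\{-1,1\}^m$. Use the hand $\{z_1b_1,\dots,z_mb_m\}$ and its opposite $m$ times each, and put the $m$ null tokens in the last hand. This $m$-deal is decisive, so $\min\B(w)=m$.

In case (N), suppose that there is a decisive $h$-deal with $h<2m$. It has $2h<2(n-1)$ marked tokens, and at least $n-1$ hands contain one. So some hand contains exactly one. Its net vector lies in $\Lambda$ and satisfies $z_1=\pm1$ and $\|z\|_1\le h<2m$, which contradicts (N). Hence $\min\B(w)=2m$.

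$(ii)$ Use Lemma \ref{gap} with an arbitrary $c$. Take the tokens $\pm b_1,\dots,\pm b_m$ without a null token, and mark all of them except $\pm b_1$. Lemma \ref{encode} with $K=cm$ gives a vector $w$ with $n=2m$, $q(w)=n-2$ and $t(w)=2$. In particular, $4\in\B(w)$.

In case (Y), the hand $\{z_1b_1,\dots,z_mb_m\}$ and its opposite, used $m$ times each, form an $m$-deal in which all hands have $m-1$ marked tokens. So there is a profile $p$ of $m$ individuals with $C_w(p)=C_w(p^r)=N$. Appending a profile which witnesses $4\in\B(w)$ gives $h_1(w)\le m+4\le2m$.

In case (N), consider an $h$-deal with $h$ odd. The net vector of any hand has $z_1=\sum_jz_j$ odd, so $h\ge\|z\|_1\ge cm$. Hence $h_1(w)\ge cm$. The ratio $c/2$ between the two bounds is an arbitrarily large constant.\qed

\subsection{Proof of Theorem \ref{fixed}}

Let $h=2$, and try all $n^2$ choices for the ranks $i,j$ of the common winner in the two orders. The remaining ranks of the first order must be matched with those of the second, using only pairs $(k,l)$ such that
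\[
w_k+w_l<w_i+w_j,\qquad w_{k^*}+w_{l^*}<w_{i^*}+w_{j^*}.
\]
This is a bipartite perfect matching problem.

Now fix $h\ge3$. The problem is in NP, since a profile is a certificate. A deal uses every vector $h$ times with each sign, so we need a partition problem which stays hard when all its items are replicated. Given three lists of vectors of the same length, a {\it $k$-fold matching} is a partition of $k$ copies of each entry into zero-sum triples, each having one member from each list.

\begin{lemma}\label{triples}
Fix $k\ge1$. Given three lists $X_1,X_2,X_3$ of integer vectors, all three of the same length, it is NP-hard to distinguish the case in which a $1$-fold matching exists from the case in which no $k$-fold matching exists.
\end{lemma}

\begin{proof}
Use Theorem \ref{raz} with $\eta<1/(2k^2)$. We first pass to a covering problem on $J=V\cup(E\times\Sigma\times\{1,2\})$. For $v\in V$ and $\sigma\in\Sigma$, let $S_{v,\sigma}\subseteq J$ consist of:
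\begin{itemize}
\item the vertex $v$;
\item the elements $(e,\pi_e(\sigma),i)$, where $e$ leaves $v$ and $i\in\{1,2\}$;
\item the elements $(e,\tau,i)$, where $e$ enters $v$, $\tau\ne\sigma$ and $i\in\{1,2\}$.
\end{itemize}
We treat these sets as an indexed family. Every $j\in J$ belongs to some number $\deg(j)\ge1$ of them. We have $|S_{v,\sigma}|=r_v+1$, where $r_v$ is positive, even and independent of $\sigma$. Define the weights $\omega(v)=-r_v$ for $v\in V$ and $\omega(j)=1$ for $j\in J\setminus V$. All weights are nonzero, and each set has odd size at least $3$ and total weight zero.

Take each $S_{v,\sigma}$ with a nonnegative integer multiplicity $f_v(\sigma)$. Every element of $J$ is then covered exactly $\gamma$ times if and only if $f$ is $\gamma$-consistent. Indeed, the vertices give the first consistency equations. Given those, an element $(e,\tau,i)$ with $e=(u,v)$ is covered $\sum_{\sigma\in\pi_e^{-1}(\tau)}f_u(\sigma)+\gamma-f_v(\tau)$ times. Thus an instance of value $1$ has such a cover with $\gamma=1$. An instance of value at most $\eta$ has none with $\gamma=k$, since all supports would have size at most $k$ and Lemma \ref{decode} would apply.

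We next represent each set by a cycle with two states.\footnote{The cycles play the role of the truth-setting components in the reduction to three-dimensional matching in Garey and Johnson (1979).} Take distinct unit vectors $g_0$, $g_j$ for $j\in J$, and $T_S$ for each member $S$ of the family. Put $g_j'=g_j+\omega(j)g_0$. For $S=\{j_1,\dots,j_L\}$, set $j_{i+L}=j_i$ and define $P_0=T_S$ and
\[
P_i=\begin{cases}P_{i-1}+g'_{j_i}&\text{if $i$ is odd},\\ P_{i-1}-g_{j_i}&\text{if $i$ is even},\end{cases}\qquad 1\le i\le2L.
\]
As $L$ is odd, each $j\in S$ occurs at one odd step and at one even step. So $P_{2L}-P_0=\sum_{j\in S}\omega(j)g_0=0$, and the points form a cycle of length $2L$. Two points at cyclic distance $\ell\le L$ differ in exactly $\ell$ of the coordinates indexed by $J$. In particular, $P_1,\dots,P_{2L}$ are distinct.

Over all the cycles and all $1\le i\le 2L$, let $X_1$ list the vectors $P_i$ with $i$ even, and let $X_2$ list the vectors $-P_i$ with $i$ odd. For each $j\in J$, let $X_3$ contain $g_j'$ once and $g_j$ exactly $\deg(j)-1$ times. Each list has length $\sum_S|S|$.

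In a zero-sum triple, the two points belong to the same cycle, because of the coordinates $T_S$. They are adjacent, because an entry of $X_3$ has just one nonzero coordinate indexed by $J$. So each zero-sum triple corresponds to a step $i$ of a cycle. Its third member is $g'_{j_i}$ if $i$ is odd, and $g_{j_i}$ if $i$ is even.

Given a cover with $\gamma=1$, take the odd steps of the chosen sets and the even steps of the others. This is a $1$-fold matching. Conversely, in a $k$-fold matching the multiplicities of any two consecutive steps add up to $k$. So all the odd steps of the cycle of $S$ have a common multiplicity $f_S$. Counting the uses of $g_j'$ gives $\sum_{S\ni j}f_S=k$ for all $j\in J$, which is a cover with $\gamma=k$.
\end{proof}

Apply Lemma \ref{triples} with $k=2h$, and let $M$ be the length of the lists. For $4\le i\le h$, let $X_i$ be a list of $M$ zero vectors. Add $h-1$ new coordinates with unit vectors $\theta_1,\dots,\theta_{h-1}$, and put $\theta_h=-(\theta_1+\dots+\theta_{h-1})$.

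For each $i\le h$ and each entry $b$ of $X_i$, create a positive token of {\it class} $i$ with value $b+\theta_i$, together with its opposite, a negative token of class $i$. Add a null token and mark the tokens of class $1$. Since $h\ge3$, the vectors $\pm\theta_i$ are distinct and nonzero, so this is a token system. Lemma \ref{encode} with $K=h$ gives a vector $w$ with $n=2hM+1$ and $q(w)=2M$.

Assume that a $1$-fold matching exists. Complete each triple with one entry from each of $X_4,\dots,X_h$. This splits the positive tokens into $M$ zero-sum hands of size $h$. Use each of these hands and its opposite $h$ times, and put the $h$ null tokens in the last hand. The deal is decisive, so $h\in\B(w)$.

Conversely, assume $h\in\B(w)$ and take a decisive $h$-deal. It contains $2hM=n-1$ marked tokens, so $n-1$ hands have exactly one each. In such a hand, let $\nu_i$ be the number of positive tokens of class $i$ minus the number of negative ones. From $\sum_i\nu_i\theta_i=0$ we get $\nu_1=\dots=\nu_h$, and $\nu_1=\pm1$. Having size $h$, the hand consists of one token of each class, all with the same sign.

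These $2hM$ hands contain $2h^2M$ tokens, which are all the copies of the non-null tokens. Discarding the signs, the new coordinates and the classes $i\ge4$, we obtain a $2h$-fold matching. Deciding whether $h\in\B(w)$ therefore distinguishes the two cases of Lemma \ref{triples}.\qed

\vspace{7mm}
\noindent{\Large\bf References}
\vspace{2mm}

\noindent Arora, S., Babai, L., Stern, J., Sweedyk, Z., 1997. The hardness of approximate optima in lattices, codes, and systems of linear equations. Journal of Computer and System Sciences 54, 317-331.
\vspace{2mm}

\noindent Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. Journal of the ACM 45, 501-555.
\vspace{2mm}

\noindent Belayadi, R., Mbih, B., 2021. Violations of reversal symmetry under simple and runoff scoring rules. In: Diss, M., Merlin, V. (Eds.), {\it Evaluating Voting Systems with Probability Models}. Springer.
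\vspace{2mm}

\noindent Brandt, F., Matth\"aus, M., Saile, C., 2022. Minimal voting paradoxes. Journal of Theoretical Politics 34, 527-551.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2016. On the reversal bias of the Minimax social choice correspondence. Mathematical Social Sciences 81, 53-61. arXiv:1508.05948.
\vspace{2mm}

\noindent Garey, M.R., Johnson, D.S., 1979. {\it Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman.
\vspace{2mm}

\noindent Llamazares, B., Pe\~na, T., 2015. Scoring rules and social choice properties: some characterizations. Theory and Decision 78, 429-450.
\vspace{2mm}

\noindent Raz, R., 1998. A parallel repetition theorem. SIAM Journal on Computing 27, 763-803.
\vspace{2mm}

\noindent Saari, D.G., Barney, S., 2003. Consequences of reversing preferences. The Mathematical Intelligencer 25, 17-31.

\end{document}
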